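# Forecasting False Alarms: The Unseen Species Problem in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximity classifier raises an alarm on any point farther than $\gamma$ from all of its training points. We determine how well its false alarm rate after $m$ iid training points can be forecast from only $n\le m/3$ points. A forecast should lie between the rates at radius $\gamma$ and at a given radius $r\le\gamma$. The answer is governed by the largest number $h$ of $\gamma$-separated points in a ball of radius $r$. For $h\le m$ and any $\delta\in(0,1)$, an explicit rule has expected error $O_\delta((m/h)^{-(1-\delta)n/m})$ in every separable metric space, and the exponent $n/m$ is optimal in every separable normed space. For a fixed space, fixed radii and a fixed small error, the number of points needed is eventually zero, of order $m/\log m$, or of order $m$. In particular, $O(m/\log m)$ points suffice with $r=\gamma$ in doubling spaces, and with $r=\gamma/2$ under no dimension assumption. In infinite-dimensional Hilbert space they suffice exactly when $\gamma>\sqrt2\,r$.

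We also estimate the smallest false alarm rate attainable with $k$ prototypes, up to a fixed additive error and a factor 2 in the radius, from $O(k/\log k)$ points in any separable metric space. This gives the optimal dependence on $k$ for testing $k$-clusterability with a factor 2 in general metrics.

## 1 Introduction

An anomaly detector trained on normal data alone pays for every part of that data it has not yet seen. In the framework of Kontorovich, Hendler and Menahem [10], false alarms cost one unit each, while missing any anomaly is catastrophic. Their proximity classifier accepts the points within distance $\gamma$ of the training sample. If anomalies are farther than $\gamma$ from all normal points, it misses none, and its entire risk is its false alarm rate. They bound this rate through the doubling dimension, which they estimate from the sample. The bound is exponential in the dimension and can be far from the truth for the distribution at hand.

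Suppose that a network operator has certified one week of traffic as normal and finds the false alarm rate too high. Would certifying two more months bring it down? The operator needs a point on the learning curve well beyond the available data. For the discrete metric, this is the classical problem of unseen species. A general metric adds an obstacle: a single rare point, absent from the present sample, may cover almost all of the normal data.

We show that this obstacle is measured by one number, the largest size $h$ of a $\gamma$-separated subset of a ball of radius $r\le\gamma$. In a separable normed space with $h\le m$, the best error with which $n\le m/3$ points can place a forecast between the future rates at radii $\gamma$ and $r$ is
$$(m/h)^{-(1\pm\delta)n/m},$$
up to factors depending only on the arbitrary $\delta\in(0,1)$ (Theorems 1 and 2). The upper bound holds in all separable metric spaces. Since $h=1$ when $r=\gamma/2$, a factor 2 in the radius removes all dependence on the dimension.

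We then extrapolate general local statistics of the sample (Theorem 3). This lets us estimate the best false alarm rate of a classifier with $k$ prototypes, with the same factor 2, from $O(k/\log k)$ points at fixed accuracy (Theorem 4).

**Related work** For the discrete metric, extrapolation began with Good and Toulmin [7] and Efron and Thisted [5]. The horizon $n\log n$ was reached in [16, 21]. Polyanskiy and Wu [18] found the sharp error exponent for the number of new species. Our exponent agrees with theirs in the discrete case, for which we claim no novelty. We take from [18] the use of Laguerre polynomials and analytic continuation, and from [20, 22] the use of nearly indistinguishable Poisson mixtures.

The work on metric spaces known to us concerns the present sample size. Worst-case bounds appear in [2, 10]. Leave-one-out estimates of the current false alarm rate are dimension-free [4, 15]. The closest work is by Maurer [15]. He shows that the *expected* rate has no uniformly consistent estimator in general, even for $m=n$, and obtains positive results for $m=n$ through an empirical local packing number. Theorem 2(c) is a version of his example. High-degree vertices are also a known obstacle to counting components from a sampled subgraph [9].

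Alon, Dar, Parnas and Ron [1] test whether data in a general metric space can be covered by $k$ balls, with a factor 2 in the radius, from $O(k/\varepsilon)$ points. We know of no earlier $o(k)$ bound in that generality. For the discrete metric and fixed small $\varepsilon$, the complexity is $\Theta(k/\log k)$ [6, 20].

**Definitions and notation** Throughout, $(\mathcal X,d)$ is a separable metric space, $P$ is a Borel probability measure on it, and $B_\rho(x)$ is the closed ball of radius $\rho$. A set is *$\gamma$-separated* if its pairwise distances exceed $\gamma$. For $0<r\le\gamma$, the *local packing number* is
$$h=h(r,\gamma)=\sup\{|E| : E\text{ is $\gamma$-separated and lies in some }B_r(z)\}.$$
By the triangle inequality, $h(\gamma/2,\gamma)=1$. Hence $h(\gamma,\gamma)\le2^{\mathrm{ddim}(\mathcal X)}$, where $2^{\mathrm{ddim}(\mathcal X)}$ is the number of balls of half the radius needed to cover any ball. We write $\mathrm{Poi}(\lambda)$ for a Poisson variable of mean $\lambda$. The constants $c,C>0$ may change from line to line.

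**Paper outline** Sections 2.1 and 2.2 set up the problem and give the forecasting rule. Sections 2.3 and 2.4 prove the lower bounds and classify metric spaces. Sections 2.5 and 2.6 treat local statistics and prototypes. Section 3 lists open questions.

## 2 Theoretical results

### 2.1 Preliminaries

The proximity classifier with training set $S$ and radius $\rho$ has false alarm rate
$$\mathrm{FA}_S(\rho)=P(\{x:d(x,S)>\rho\}).$$
When $S$ consists of $m$ iid points, its expectation is
$$U_m(\rho)=\int\bigl(1-P(B_\rho(x))\bigr)^m\,dP(x).$$
For given $\mathcal X$ and $r\le\gamma$, the minimax forecasting error is
$$\mathrm{Err}(n,m)=\inf_{\hat U}\sup_P\ \mathbf E\,\mathrm{dist}\bigl(\hat U,[U_m(\gamma),U_m(r)]\bigr),$$
where $\hat U$ ranges over randomized functions of $n$ iid points. It is nonincreasing in $n$. For $r=\gamma$ it is the usual minimax absolute error.

The *neighborhood graph* of a finite list of points joins two entries when their distance is at most $\gamma$. Given an integer $D$, a vertex is *light* if it has fewer than $D$ neighbors, and *heavy* otherwise.

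**Lemma 1.** *A ball of radius $r$ contains at most $D\,h(r,\gamma)$ light vertices.*

*Proof.* Repeatedly select a light vertex in the ball and delete it along with its neighbors. Each step deletes at most $D$ vertices, and the selected points are $\gamma$-separated. □

The next inequality is standard; see [14].

**Lemma 2.** *Let $f_1,\dots,f_\ell$ be bounded functions of finitely many independent variables. If each variable is an argument of at most $M$ of the functions, then $\mathrm{Var}\sum_if_i\le M\sum_i\mathrm{Var}f_i$.*

*Proof.* Take the orthogonal Hoeffding decompositions $f_i=\sum_Jf_{i,J}$, indexed by sets of variables. For $J\neq\emptyset$, at most $M$ of the $f_{i,J}$ are nonzero, so $\mathbf E(\sum_if_{i,J})^2\le M\sum_i\mathbf Ef_{i,J}^2$. Sum over $J\ne\emptyset$. □

**Lemma 3.** *Let $\tau\ge3$ and $K>1$. With $L_j(u)=\sum_i\binom ji(-u)^i/i!$ the Laguerre polynomials, put*
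$$g(j)=\frac1\tau\int_0^{\ln K}e^{-u/\tau}L_j(u)\,du. \tag{1}$$
*Then $|g(j)|\le2K^{1/2-1/\tau}$ for all $j$, and $|\mathbf E\,g(\mathrm{Poi}(\lambda))-e^{-\tau\lambda}|\le K^{-1/\tau}$ for all $\lambda\ge0$.*

*Proof.* The classical bound $|L_j(u)|\le e^{u/2}$ for $u\ge0$ [19] gives $|g(j)|\le 2K^{1/2-1/\tau}/(\tau-2)$.

For $N=\mathrm{Poi}(\lambda)$ we have $\mathbf E\binom Ni=\lambda^i/i!$. Therefore
$$\mathbf EL_N(u)=\sum_i\frac{(-u\lambda)^i}{(i!)^2}=J_0(2\sqrt{u\lambda}),$$
a value of the Bessel function, which has modulus at most 1. Termwise integration shows that $\tau^{-1}\int_0^\infty e^{-u/\tau}J_0(2\sqrt{u\lambda})\,du=e^{-\tau\lambda}$. The range $u>\ln K$ contributes at most $K^{-1/\tau}$ in modulus. □

### 2.2 Forecasting rule

The rule limits the number of probe points that any one observation may cover. Fix $\delta\in(0,1)$, an integer $H\ge1$, and $m\ge3n$. Put
$$\ell=\lfloor\delta n/4\rfloor,\quad \nu=(1-\delta/2)n,\quad \tau=m/\nu,\quad D=\lceil\ln(n/H)\rceil,\quad K=\frac{\ell}{HD}.$$
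Choose $K_0(\delta)>1$ so that $n/H\ge K_0$ implies $K\ge(n/H)^{1-\delta/2}$. If $n/H<K_0$, output 0. Otherwise proceed as follows.

1. Call the first $\ell$ observations $Y_1,\dots,Y_\ell$ the *probes*. Find the light vertices of their neighborhood graph.
2. For each light probe, define the cell
$$\Gamma_i=\{z\in B_\gamma(Y_i): B_{d(z,Y_i)}(z)\text{ contains at most }HD\text{ light probes}\}.$$
3. Draw $N=\mathrm{Poi}(\nu)$. If $N>n-\ell$, output 0. Otherwise let $N_i$ be the number of the next $N$ observations that fall in $\Gamma_i$.
4. Output $\hat U=\ell^{-1}\sum_{i\text{ light}}g(N_i)$, clipped to $[0,1]$, where $g$ is given by (1).

The rule uses only the distances between observations, and it does not depend on $r$.

**Theorem 1.** *Let $m\ge3n$, and let $S$ consist of $m$ iid points from $P$, independent of the observations. For every $r\le\gamma$ with $h(r,\gamma)\le H$,*
$$\mathbf E\,\mathrm{dist}\bigl(\hat U,[\mathrm{FA}_S(\gamma),\mathrm{FA}_S(r)]\bigr)\le C\,(m/H)^{-(1-\delta)n/m}, \tag{2}$$
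*where $C$ depends only on $\delta$. The same bound holds for the interval $[U_m(\gamma),U_m(r)]$.*

*Proof.* Since $(m/n)^{n/m}\le2$, the claim is trivial when $n/H<K_0$. Assume $n/H\ge K_0$. We may ignore the clipping, which only reduces the error. We may also pretend that step 3 never runs out of observations. By Chebyshev's inequality, this changes the output with probability at most $16/(\delta^2n)$.

The cells have two deterministic properties:
$$B_r(Y_i)\subseteq\Gamma_i\subseteq B_\gamma(Y_i),\qquad\text{and each }z\text{ lies in at most }HD\text{ cells}. \tag{3}$$
The first follows from Lemma 1. For the second, take the probe $Y_i$ farthest from $z$ among those whose cells contain $z$. All of these probes lie in $B_{d(z,Y_i)}(z)$.

We compare both the forecast and the false alarm rates with
$$T=\frac1\ell\sum_{i\text{ light}}\mathbb 1_{\{S\cap\Gamma_i=\emptyset\}}.$$
By (3),
$$\frac1\ell\sum_{i}\mathbb 1_{\{d(Y_i,S)>\gamma\}}-\frac1\ell\sum_{i\text{ heavy}}\mathbb 1_{\{d(Y_i,S)>\gamma\}}\ \le\ T\ \le\ \frac1\ell\sum_i\mathbb 1_{\{d(Y_i,S)>r\}}.$$
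Given $S$, the two averages over all $i$ have means $\mathrm{FA}_S(\gamma)$ and $\mathrm{FA}_S(r)$, and variances at most $1/(4\ell)$. Given $Y_i$, write $p=P(B_\gamma(Y_i))$. The probability that $Y_i$ is heavy and $d(Y_i,S)>\gamma$ is at most
$$\frac{(\ell p)^D}{D!}e^{-mp}\le(\ell/m)^D\le e^{-D}\le\frac1K.$$
Consequently
$$\mathbf E\,\mathrm{dist}\bigl(T,[\mathrm{FA}_S(\gamma),\mathrm{FA}_S(r)]\bigr)\le\ell^{-1/2}+K^{-1}. \tag{4}$$

Now condition on the probes, and put $q_i=P(\Gamma_i)$. The mean of $T$ is $\ell^{-1}\sum_{i\text{ light}}(1-q_i)^m$. Deleting the $j$th point of $S$ increases $T$ by $b_j/\ell$, where $b_j$ counts the cells containing that point and no other point of $S$. We have $b_j\le HD$ and $\sum_jb_j\le\ell$. The Efron–Stein inequality gives
$$\mathrm{Var}\,T\le\ell^{-2}\,\mathbf E\sum_jb_j^2\le 1/K.$$

Next, $N_i=\mathrm{Poi}(\nu q_i)$. By Lemma 3 and the inequality $0\le e^{-mq}-(1-q)^m\le1/m$, the means of $\hat U$ and $T$ differ by at most $K^{-1/\tau}+1/m$. The Poisson counts in the parts of the finite partition generated by the cells are independent. By (3), each enters at most $HD$ of the $N_i$. Lemmas 2 and 3 give
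$$\mathrm{Var}\,\hat U\le\frac{HD}{\ell}\cdot4K^{1-2/\tau}=4K^{-2/\tau}.$$
Thus $\mathbf E|\hat U-T|\le3K^{-1/\tau}+K^{-1/2}+1/m$. Together with (4), this bounds the left side of (2) by $CK^{-1/\tau}$. Finally,
$$K^{-1/\tau}\le(n/H)^{-(1-\delta/2)^2n/m}\le2(m/H)^{-(1-\delta)n/m}.$$

The last assertion follows by applying Jensen's inequality over $S$ to $\max\{\mathrm{FA}_S(\gamma)-\hat U,\ \hat U-\mathrm{FA}_S(r),\ 0\}$. □

*Remark 1.* The choice $H=\lceil\sqrt m\rceil$, $\delta=1/3$ needs no knowledge of the space and gives error $O(m^{-n/(3m)})$. Up to that error, the forecast is always an upper bound on the future false alarm rate at radius $\gamma$, and never exceeds the rate at radius $\gamma/2$. It is accurate at radius $\gamma$ itself whenever $\mathrm{ddim}(\mathcal X)\le\frac12\log_2m$.

### 2.3 Lower bounds

We first build two priors on a Poisson mean $Z^2$. They are hard to distinguish now, but have different consequences once the sample has grown by a factor $\tau$.

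**Lemma 4.** *Fix $\eta\in(0,1/50]$. For all sufficiently large $K$ and all $2\le\tau\le\ln K$, there are laws $\pi_+,\pi_-$ for a real variable $Z$ such that:*

*(i) $\mathbf E_+Z^2=\mathbf E_-Z^2\le1/\tau$ and $\mathbf E_\pm Z^4\le C\ln^2K$;*

*(ii) the laws of $K$ independent copies of $\mathrm{Poi}(Z^2)$ under $\pi_+$ and under $\pi_-$ are at total variation distance $o(1)$ as $K\to\infty$, uniformly in $\tau$;*

*(iii) for both $\psi(z)=e^{-\tau z^2}$ and $\psi(z)=\tau z^2e^{-\tau z^2}$,*
$$|\mathbf E_+\psi(Z)-\mathbf E_-\psi(Z)|\ge cK^{-(1+7\eta)/\tau}.$$

*The constants depend only on $\eta$.*

*Proof.* Write $\hat f(\xi)=\int f(z)e^{-i\xi z}dz$. Fix an even Schwartz probability density $\varphi$ with $\hat\varphi\ge0$ supported in $[-1,1]$. For example, let $\hat\varphi$ be the normalized self-convolution of a smooth, even, nonnegative bump on $[-\frac12,\frac12]$. Put
$$u=(1+5\eta)\ln K,\qquad\omega=2\sqrt u,\qquad\beta=\tau/\omega\in[u^{-1/2},u^{1/2}],$$
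$$\varphi_\beta(z)=\beta\varphi(\beta z),\qquad\sigma(z)=\varphi_\beta(z)\cos((\omega+\beta)z).$$
Then $\hat\sigma\ge0$ is supported on the band $\omega\le|\xi|\le\omega+2\beta$. So all moments of $\sigma$ vanish, and $\varphi_\beta\pm\sigma$ are probability densities. By Parseval's identity, every even Schwartz function $f$ satisfies
$$\int f\sigma=\beta\varphi(0)\times(\text{a weighted average of }\hat f\text{ over the band}). \tag{5}$$

Let $s=\max\{1,\int z^2\varphi\}$, $\theta=\tau/(8us)$ and $J=K^\eta$. Define $\pi_\pm$ as a mixture:

- with probability $\theta$, draw $Z$ from $\varphi_\beta\pm\sigma$;
- with probability $J^{-2}$, let $Z$ be the square root of an exponential variable of mean $J$;
- otherwise, let $Z=0$.

The second moments agree and are at most $\theta s/\beta^2+1/J=1/(2\tau)+1/J$. The fourth moments are $O(\beta^{-4}+1)$. This proves (i).

Let $q_j^\pm$ be the probability that $\mathrm{Poi}(Z^2)=j$ under $\pi_\pm$, and let $f_j(z)=e^{-z^2}z^{2j}/j!$. In terms of the Hermite polynomials $\mathsf H_k$,
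$$\hat f_j(\xi)=\frac{(-1)^j\sqrt\pi}{4^jj!}\,\mathsf H_{2j}(\xi/2)\,e^{-\xi^2/4}.$$
The inequality $|\mathsf H_k(x)|\le\sqrt{2^kk!}\,e^{x^2/2}$ [8] and $\binom{2j}j\le4^j$ give $|\hat f_j(\xi)|\le\sqrt\pi e^{-\xi^2/8}$. By (5), $|q_j^+-q_j^-|\le C\sqrt u\,e^{-u/2}$. The exponential component produces a geometric count, so $q^\pm_j\ge1/(6J^3)$ for $j\le J$. Hence
$$\sum_{j\le J}\Bigl(\sqrt{q_j^+}-\sqrt{q_j^-}\Bigr)^2\le CJ^4ue^{-u}=o(1/K).$$
The remaining terms sum to at most $\sum_{j>J}|q_j^+-q_j^-|$. Since $|\sigma|\le\varphi_\beta$, this is at most the probability that $\mathrm{Poi}(Z^2)>J$ when $Z$ has density $\varphi_\beta$. That probability is at most $\Pr(Z^2>J/2)+e^{-cJ}=o(1/K)$, because $\varphi$ is Schwartz and $\beta\ge u^{-1/2}$. Squared Hellinger distance is subadditive over products, and (ii) follows.

The transforms of the two functions in (iii) are
$$\sqrt{\pi/\tau}\,e^{-\xi^2/(4\tau)}\qquad\text{and}\qquad\sqrt{\pi/\tau}\,\Bigl(\frac12-\frac{\xi^2}{4\tau}\Bigr)e^{-\xi^2/(4\tau)}.$$
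On the band, $1\le\xi^2/(4\tau)\le u/\tau+2$. So each transform has constant sign there, and modulus at least $c\tau^{-1/2}e^{-u/\tau}$. By (5), the difference of means is at least
$$c\,\theta\beta\tau^{-1/2}e^{-u/\tau}\ge c(\tau/u)^{3/2}e^{-u/\tau}\ge ce^{-(1+\eta)u/\tau}\ge cK^{-(1+7\eta)/\tau}.\qquad\square$$

**Theorem 2.** *For every $\delta>0$ there is $c>0$ such that the following hold for all $0<r\le\gamma$ and $n\ge1$, with $h=h(r,\gamma)$.*

*(a) If $m\ge3n$ and $\mathcal X$ has a $\gamma$-separated subset of size $m$, then $\mathrm{Err}(n,m)\ge c\,m^{-(1+\delta)n/m}$.*

*(b) If $m\ge3n$ and $\mathcal X$ is a nonzero normed space, then $\mathrm{Err}(n,m)\ge c\,\max\{1,m/h\}^{-(1+\delta)n/m}$.*

*(c) If $m\ge n$ and $2\le h\le\infty$, then $\mathrm{Err}(n,m)\ge4^{-m/h}/11$.*

*Proof.* A *star* consists of a point, its *hub*, and a $\gamma$-separated set of at least two *leaves* within distance $r$ of it. The hub cannot be a leaf. Every distribution below has $U_m(r)=U_m(\gamma)$, and we call this value $U(P)$.

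*Two-point bounds.* Let $b=1/(2m)$ and $P_1=(1-b)P_0+b\delta_z$, where $\delta_z$ is a point mass. For $n\le m$, the laws $P_0^n$ and $P_1^n$ are at total variation distance at most $1/2$. Hence $\mathrm{Err}(n,m)\ge|U(P_0)-U(P_1)|/4$.

Let $P_0$ be uniform on the leaves of a star with $h'$ leaves, and let $z$ be its hub. Then
$$U(P_0)=(1-1/h')^m\ge4^{-m/h'},\qquad U(P_1)=(1-b)^{m+1}U(P_0)\le e^{-1/2}U(P_0).$$
Taking $h'=h$, or $h'\to\infty$ if $h=\infty$, proves (c).

If instead $P_0$ is a point mass farther than $\gamma$ from $z$, we obtain $\mathrm{Err}(n,m)\ge1/(16m)$. So in (a) and (b) we may assume that $m$ is large. When $h<\ln m$, part (b) follows from (a) with a smaller $\delta$. When $h\ge\ln m$ and $m/h$ is bounded, it follows from (c). It remains to prove (a) for large $m$, and (b) for $h\ge\ln m$ and large $m/h$.

*The construction.* For (a), take $K=\lfloor m/4\rfloor$ separated points and regard them as hubs without leaves. For (b), take $K=\lfloor m/(4h)\rfloor$ translates of a star with $h$ leaves, more than $\gamma$ apart from one another. In both cases add a reservoir point farther than $\gamma$ from all the others.

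Fix a small $\eta\le1/50$, and put $\nu=(1+\eta)n$ and $\tau=m/\nu$. We may assume $\tau\le\ln K$. Otherwise, increase $n$ until $\frac12\ln K\le\tau\le\ln K$. The bound proved below is then a positive constant, and it also applies to the original $n$.

Draw $Z_1,\dots,Z_K$ iid, either all from $\pi_+$ or all from $\pi_-$. Define a measure $\mu$ with weight $Z_i^2$ on hub $i$ and weight $1/\tau$ on each leaf. Give the reservoir the deterministic weight that makes $\mathbf E\mu(\mathcal X)=\nu$. By Lemma 4(i), this weight is the same under both priors and lies in $[\nu/2,\nu]$. Set $P=\mu/\mu(\mathcal X)$ and $w=\mu(\mathcal X)/\nu$. Then $\mathbf Ew=1$ and $\mathrm{Var}\,w\le CK^{-1}\ln^4K$.

*The targets differ.* Put
$$\tilde U=\frac1\nu\sum_x\mu(\{x\})\,e^{-\tau\mu(B_\gamma(x))}.$$
Since $|e^{-y/w}-e^{-y}|\le|\ln w|$ for $y\ge0$, we have $|U(P)-\tilde U|\le1/m+3|w-1|$ whenever $|w-1|\le1/2$. The reservoir contributes at most $e^{-m/2}$ to $\tilde U$. In case (b), the hubs contribute at most $e^{-h}\le1/m$. Therefore
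$$\tilde U=\frac\kappa K\sum_{i}\psi(Z_i)+O(1/m).$$
Here $\psi(z)=\tau z^2e^{-\tau z^2}$ and $\kappa=K/m$ in case (a), while $\psi(z)=e^{-\tau z^2}$ and $\kappa=Kh/(em)$ in case (b). In both cases $1/(8e)\le\kappa\le1$. By Lemma 4(iii),
$$\Delta:=\kappa|\mathbf E_+\psi-\mathbf E_-\psi|\ge cK^{-(1+7\eta)/\tau}\ge cK^{-0.4}.$$
By Chebyshev's inequality, $U(P)$ is within $\Delta/8$ of $\kappa\mathbf E_\pm\psi$ with probability $1-o(1)$ under the corresponding prior.

*The data do not.* Observe a Poisson process of intensity $\mu$. Only the hub counts depend on the prior, so by Lemma 4(ii) the two laws of the process are at total variation distance $o(1)$. With probability $1-o(1)$ it has at least $n$ points. Given $\mu$ and the number of points, these points in random order are iid from $P$.

A forecast with worst-case expected error below $\Delta/40$, applied to the first $n$ points, would thus identify the prior with error probability at most $1/10+o(1)$. This is impossible for large $K$. Hence
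$$\mathrm{Err}(n,m)\ge\Delta/40\ge cK^{-(1+7\eta)(1+\eta)n/m}.$$
Choosing $\eta$ small in terms of $\delta$ completes the proof. □

### 2.4 Three regimes

Fix $\mathcal X$ and $r\le\gamma$. Let $n_\varepsilon(m)$ be the least $n$ with $\mathrm{Err}(n,m)\le\varepsilon$.

**Corollary 1.** *There is an absolute $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, the following hold as $m\to\infty$.*

*(i) If the $\gamma$-separated subsets of $\mathcal X$ have bounded size, then eventually $n_\varepsilon(m)=0$.*

*(ii) If their sizes are unbounded and $h<\infty$, then $n_\varepsilon(m)=\Theta(m/\ln m)$. Moreover, both the lower and the upper limit of $n_\varepsilon(m)\ln m/m$ are $(1+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$.*

*(iii) If $h=\infty$, then $m<n_\varepsilon(m)\le(m+1)\lceil\varepsilon^{-2}\rceil$.*

*Proof.* The isolated vertices in the neighborhood graph of $m+1$ iid points are $\gamma$-separated, and their expected number is $(m+1)U_m(\gamma)$. So in case (i) the constant forecast 0 has error $O(1/m)$.

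Case (ii) follows from Theorem 1 with $H=h$ and from Theorem 2(a).

In case (iii), the lower bound is Theorem 2(c). For the upper bound, average $\lceil\varepsilon^{-2}\rceil$ independent trials, each with $m$ training points and one test point. □

*Remark 2.* In a nonzero normed space, let $\alpha^*$ be the supremum of the $\alpha\geq 0$ for which the unit ball has arbitrarily large $\alpha$-separated subsets. This is the finite version of Kottman's constant [11]. Case (ii) holds when $\gamma/r>\alpha^*$, and case (iii) holds when $\gamma/r<\alpha^*$.

In infinite-dimensional Hilbert space, case (ii) holds exactly when $\gamma>\sqrt2\,r$. Indeed, $j$ points in a ball of radius $r$ have squared pairwise distances summing to at most $j^2r^2$, so $h\le\gamma^2/(\gamma^2-2r^2)$ above the threshold. At or below it, regular simplices give $h=\infty$. In $\ell_1$, the scaled basis vectors give $h=\infty$ whenever $\gamma<2r$. The factor 2 for general spaces therefore cannot be lowered.

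### 2.5 Local statistics

The false alarm rate is, in effect, the density of isolated vertices. We now extrapolate other local features of the light subgraph, that is, the subgraph induced by the light vertices.

Fix integers $D,R\ge1$. Label each light vertex of a graph $G$ by its degree in $G$. A *local statistic* is a sum
$$F(G)=\sum_{v\text{ light}}a(v),$$
where $a(v)$ is a real function of the isomorphism type of the rooted, labeled ball of radius $R$ about $v$ in the light subgraph. There are finitely many such types.

For a measure $\mu$ with $\mu(\mathcal X)\le1$, let $G_\nu$ be the neighborhood graph of a Poisson process of intensity $\nu\mu$. We use two standard facts about a Poisson process $\Pi$ of finite intensity measure $\Lambda$ [13].

- *Mecke's formula.* The expected sum of $f(x_1,\dots,x_j;\text{the remaining points})$ over ordered $j$-tuples of distinct entries of $\Pi$ equals $\int\mathbf Ef(x;\Pi)\,d\Lambda^j(x)$.
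- *The Poincaré inequality.* $\mathrm{Var}f(\Pi)\le\int\mathbf E(f(\Pi+\delta_z)-f(\Pi))^2\,d\Lambda(z)$.

**Theorem 3.** *Let $F$ be a local statistic, $\nu\ge1$ and $\tau\ge2$. Put*
$$W=\min\Bigl\{h(\gamma,\gamma)^2,\ \int\bigl(1+\nu\mu(B_\gamma(z))\bigr)^2d\mu(z)\Bigr\}.$$
*Then, for all $s>0$,*
$$\mathrm{Var}F(G_{s\nu})\le Cs\nu\max\{1,s\}^2\,W. \tag{6}$$
*Moreover, there is a randomized function $\hat F$ of $G_\nu$, not depending on $\mu$, such that whenever $W\le\sqrt\nu$,*
$$|\hat F-\mathbf EF(G_{\tau\nu})|\le C\tau\nu\cdot\nu^{-c/\tau}$$
*with probability at least $1-C\nu^{-1/8}$. The constants depend only on $F$.*

*Proof.* We first rewrite $F$. For a set $J\ni v$ of light vertices, let $a_v(J)$ be the value of $a$ at $v$ in the labeled graph induced on $J$. Define
$$b(I)=\sum_{v\in I}\ \sum_{J:\,v\in J\subseteq I}(-1)^{|I\setminus J|}a_v(J).$$
By Möbius inversion, $F(G)=\sum_Ib(I)$, summed over nonempty sets of light vertices. The inner sum vanishes if, in the graph induced on $I$, some vertex is farther than $R$ from $v$. So only connected sets with $|I|\le D^R$ contribute. The values $b(I)$ are bounded and depend only on the labeled graph on $I$. Each vertex belongs to a bounded number of contributing sets.

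Adding a point $z$ affects only those sets that contain $z$ or a previously light neighbor of $z$. The number of such neighbors is at most $D\,h(\gamma,\gamma)$ by Lemma 1. It is also at most the degree of $z$, which is $\mathrm{Poi}(s\nu\mu(B_\gamma(z)))$. The Poincaré inequality now gives (6).

Next we continue the mean analytically. A contributing set together with all its neighbors has at most $q=D^{R+1}$ vertices. Applying Mecke's formula to this enlarged set gives
$$\mathbf EF(G_{s\nu})=\sum_{j=1}^q\frac{(s\nu)^j}{j!}\int\sum_Ib(I)\exp\Bigl(-s\nu\,\mu\Bigl(\bigcup_{i\in I}B_\gamma(x_i)\Bigr)\Bigr)d\mu^j(x).$$
The inner sum runs over the contributing sets $I$ in the neighborhood graph of $x_1,\dots,x_j$ such that every other $x_i$ has a neighbor in $I$. The exponential is the probability that $I$ has no further neighbors.

The right side is analytic for $\mathrm{Re}\,s>0$. Its modulus is at most $(|s|/\mathrm{Re}\,s)^q$ times the same expression with $|b|$ in place of $b$ and $\mathrm{Re}\,s$ in place of $s$. That expression is the mean of $\sum_I|b(I)|$ in $G_{\nu\,\mathrm{Re}\,s}$, and so is at most $C_0\nu\,\mathrm{Re}\,s$. Thus $f(s)=\mathbf EF(G_{s\nu})/(s\nu)$ belongs to the class
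$$\mathcal F=\{f\text{ analytic on }\mathrm{Re}\,s>0:\ |f(s)|\le C_0(|s|/\mathrm{Re}\,s)^q\}.$$
This class does not depend on $\mu$ or on the space.

Take a grid in $[\frac12,1]$ with spacing at most $\nu^{-1/8}$ and $O(\nu^{1/8})$ points. For each grid point $s$, obtain a copy of $G_{s\nu}$ by keeping each vertex of $G_\nu$ independently with probability $s$. By (6) and Chebyshev's inequality, with probability at least $1-C\nu^{-1/8}$ all the values $F(G_{s\nu})/(s\nu)$ are within $\nu^{-1/8}$ of $f(s)$. Choose any $\tilde f\in\mathcal F$ that fits these values to the same tolerance, or $\tilde f=0$ if there is none. Output $\hat F=\tau\nu\,\mathrm{Re}\,\tilde f(\tau)$.

By Cauchy's estimate, the functions in $\mathcal F$ are uniformly Lipschitz on $[\frac12,1]$. On the event above, therefore, $|\tilde f-f|\le C\nu^{-1/8}$ on that interval. The function
$$\Psi(w)=(\tau w)^{-q}\,(\tilde f-f)(1/w)$$
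is bounded by $2^{q+1}C_0$ on the half-plane $\mathrm{Re}\,w>1/(2\tau)$, and by $C\nu^{-1/8}$ on $[1,2]$. The map $\zeta=(w-1)/(w+1-1/\tau)$ takes this half-plane onto the unit disc. It takes $[1,2]$ onto a segment containing $[0,\frac13]$, and $1/\tau$ to $\zeta_0=-(1-1/\tau)$.

The harmonic measure of $[0,\frac13]$ in the slit disc is at least an absolute $c_0>0$ on the circle $|\zeta|=\frac12$. By the maximum principle, it is at least $c_0\log_2(1/|\zeta_0|)\ge c_0/\tau$ at $\zeta_0$. The two-constants theorem gives
$$|\tilde f(\tau)-f(\tau)|=|\Psi(1/\tau)|\le C\nu^{-c_0/(8\tau)}.\qquad\square$$

*Remark 3.* The number of components with at most $D$ vertices is a local statistic. A graph with $|G|$ vertices has at most $|G|/D$ larger components. So in a fixed doubling space, the expected number of single-linkage clusters in a Poisson sample of mean size $m$ can be forecast within $\varepsilon m$ from $O_\varepsilon(m/\ln m)$ points.

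### 2.6 Classifiers with $k$ prototypes

The smallest false alarm rate of a proximity classifier that stores $k$ points is
$$V_k(\rho)=\inf_{T\subseteq\mathcal X,\ |T|\le k}\mathrm{FA}_T(\rho).$$
This is a distribution-dependent counterpart of the covering numbers used in [10]. We estimate it without finding the prototypes. The proof uses two known ideas: covering linear programs can be solved locally [12, 17], and they can be rounded as in $k$-center with outliers [3]. We prove the versions that we need.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $C_\varepsilon$ and $k_0$ with the following property. For all $k\ge k_0$ and $\gamma>0$, an estimator using at most $C_\varepsilon k/\ln k$ iid points satisfies*
$$V_k(\gamma)-\varepsilon\le\hat V\le V_k(\gamma/2)+\varepsilon$$
*with probability at least $0.9$, for every separable metric space and every $P$.*

*Proof.* Put $\eta=\varepsilon/7$. Choose an integer $A\ge1/\eta$ with $(eA/2)^2e^{-\eta^2A/2}\le\frac12$, and then an integer $D\ge(4A/\eta)^2$. Set $m=Ak$, $\nu=\lceil A'k/\ln k\rceil$ and $\tau=m/\nu$, where $A'$ is fixed below. "With high probability" refers to $k\to\infty$, uniformly in $\mathcal X$ and $P$.

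*Removing dense regions.* Draw a pilot sample of $\nu$ points. Let $\mu$ be the restriction of $P$ to the points farther than $\gamma$ from the pilot. Writing $p(z)=P(B_\gamma(z))$, we have
$$\mathbf EW\le\int(1+\nu p)^2(1-p)^\nu\,dP\le2.$$
So $W\le\sqrt\nu$ with high probability, and we condition on such a pilot. We obtain $G_\nu$ by drawing $\mathrm{Poi}(\nu)$ further points and discarding those within $\gamma$ of the pilot. We abort if more than $2\nu$ are required, which has vanishing probability. Let $G$ be an independent, unobserved copy of $G_m$. With high probability $|G|\le2m$.

*A linear program.* Assign a weight $x_Q\in[0,1]$ to each nonempty clique $Q$ of the light subgraph of $G$. Define
$$\phi(x)=\sum_{v\text{ light}}\Bigl(1-\sum_{Q\ni v}x_Q\Bigr)_+,\qquad\Phi=\min\Bigl\{\phi(x):\sum_Qx_Q\le k\Bigr\}.$$
We claim that with high probability
$$V_k(\gamma)-3\eta\le\Phi/m\le V_k(\gamma/2)+2\eta. \tag{7}$$

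For the upper bound, fix $k$ balls of radius $\gamma/2$ that leave out mass at most $V_k(\gamma/2)+\eta$. The light vertices in each ball form a clique. So $\Phi$ is at most the number of vertices outside the balls, a Poisson variable of mean at most $m(V_k(\gamma/2)+\eta)$.

For the lower bound, take an optimal $x$ and put $t_v=\min\{1,\sum_{Q\ni v}x_Q\}$. Scan the light vertices in decreasing order of $t_v$. Each vertex not yet assigned becomes a leader, and forms a cluster with its unassigned light neighbors. Let $n_v$ be the size of the cluster of leader $v$. No clique contains two leaders, and each leader has the largest value of $t$ in its cluster. Hence
$$\sum_{v\text{ leader}}t_v\le k,\qquad\sum_{v\text{ leader}}t_vn_v\ge\sum_{v\text{ light}}t_v.$$
Since $t_v\le1$, the $k$ largest clusters contain all but at most $\Phi$ light vertices.

To cover the heavy vertices, select each vertex with probability $D^{-1/2}$ and add the heavy vertices with no selected neighbor. Some outcome uses at most $2|G|/\sqrt D\le\eta k$ vertices. Altogether, some set of at most $(1+\eta)k$ vertices is within $\gamma$ of all but at most $\Phi$ vertices of $G$.

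On the other hand, any collection of at most $(1+2\eta)k$ balls of radius $\gamma$ leaves out $P$-mass at least $V_k(\gamma)-2\eta$. To see this, split their union into disjoint parts, one for each ball, and keep the $k$ heaviest. For large $k$ the pilot has at most $\eta k$ points. So any at most $(1+\eta)k$ such balls leave out $\mu$-mass at least $V_k(\gamma)-2\eta$.

Now count the sets of at most $(1+\eta)k$ vertices that leave fewer than $m(V_k(\gamma)-3\eta)$ vertices uncovered. By Mecke's formula and the Poisson lower tail bound, their expected number is at most
$$\sum_{j\le2k}\frac{m^j}{j!}\,e^{-\eta^2m/2}\le\Bigl(\frac{eA}2\Bigr)^{2k}e^{-\eta^2Ak/2}\le2^{-k}.$$
This proves (7).

*The program is local.* For $y\ge0$, let $\Phi_y$ be the minimum of $\phi(x)+y\sum_Qx_Q$ with the budget constraint removed. By linear programming duality, $\Phi=\max_{y\ge0}(\Phi_y-yk)$. The function $\Phi_y$ is nondecreasing in $y$. It is constant for $y\ge D$, because cliques have at most $D$ vertices. Rounding $y$ up to an integer gives
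$$\Phi-k\le\max_{y\in\{0,\dots,D\}}(\Phi_y-yk)\le\Phi. \tag{8}$$

Fix such an integer $y$. There are at most $2^D|G|$ variables, and the objective has a subgradient with coordinates
$$y-\Bigl|\Bigl\{v\in Q:\sum_{Q'\ni v}x_{Q'}<1\Bigr\}\Bigr|\in[-D,D].$$
Run $R$ steps of projected subgradient descent from 0 with step size $1/(D\sqrt R)$. By the standard convergence bound, the average iterate $\bar x$ has value within $D2^D|G|/\sqrt R$ of $\Phi_y$. Choose $R$ so that this is at most $\eta m$ when $|G|\le2m$. The value of $\bar x$ is
$$F_y(G)=\sum_{v\text{ light}}\Bigl[\Bigl(1-\sum_{Q\ni v}\bar x_Q\Bigr)_++y\sum_{Q\ni v}\frac{\bar x_Q}{|Q|}\Bigr].$$
Each step updates $x_Q$ using only the cliques that meet $Q$. So $F_y$ is a local statistic, determined by $y$ and $\varepsilon$.

*The estimator.* Apply Theorem 3 to $F_0,\dots,F_D$, and output
$$\hat V=\max_{y\in\{0,\dots,D\}}(\hat F_y-yk)/m.$$
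For large $k$ we have $2\le\tau\le(A/A')\ln k$ and $\nu\ge\sqrt k$, so $\nu^{-c/\tau}\le e^{-cA'/(2A)}$. Choose $A'$ large enough that, with high probability, $|\hat F_y-\mathbf EF_y(G)|\le\eta m$ for all $y$.

By (6), $\mathrm{Var}F_y(G)\le Cm\tau^2\sqrt\nu=o(m^2)$. So with high probability $|F_y(G)-\mathbf EF_y(G)|\le\eta m$ for all $y$ as well. Combining these bounds with (8) and $k\le\eta m$ gives $|\hat V-\Phi/m|\le4\eta$. The theorem follows from (7), and at most $3\nu$ points were used. □

**Corollary 2.** *Fix a sufficiently small $\varepsilon>0$. Consider distinguishing $V_k(\gamma/2)=0$ from $V_k(\gamma)\ge\varepsilon$ with success probability $2/3$. In the worst case over separable metric spaces, the sample complexity is $\Theta(k/\ln k)$ as $k\to\infty$.*

*Proof.* For the upper bound, apply Theorem 4 with accuracy $\varepsilon/3$. For the discrete metric and $\gamma<1$, the task is to distinguish distributions supported on at most $k$ points from those at total variation distance at least $\varepsilon$ from all such distributions. For small constant $\varepsilon$ this requires $\Omega(k/\ln k)$ points [20]; see [6] for this formulation. □

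## 3 Discussion and future work

The false alarm term of the asymmetric risk can be forecast from the data to a horizon of order $n\log n$. In a fixed doubling space this needs no slack in the radius, and in general a factor 2 is sufficient and sometimes necessary. Our results assume iid normal data, and we have not tested the rules experimentally.

Several questions remain. The constant $C_\varepsilon$ in Theorem 4 is very large, whereas for the discrete metric it is polynomial in $1/\varepsilon$. It would be useful to know whether general metrics allow the same. We also do not know the smallest factor in the radius for which Theorem 4 holds in Hilbert space; it need not equal the threshold $\sqrt2$ for forecasting. Finally, normal traffic is usually dependent over time, and it is natural to ask whether the logarithmic horizon survives under a mixing assumption.
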